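# SUBPIXEL REGISTRATION OF NOISY IMAGES: MINIMAX RATES AND THE ARITHMETIC OF THE TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately an affine map, such as a combination of translation, rotation and scaling, can be estimated from two images made of noisy point samples of an unknown template. The template has Hölder smoothness $s>1$ and satisfies a quantitative identifiability condition. The noise is Gaussian, and small once averaged over a feature of the template. In every dimension and for every linear part $A$, we bound the minimax risk from above and below in terms of a Diophantine function of $A$. The bounds agree up to constant factors, one of which is in the argument of this function. A single estimator, which knows the parameters of the model but not $A$, attains the upper bound.

For noiseless planar images whose features are $\ell$ pixels wide, the optimal error is of order $\ell^{1-s}$ pixels for a translation and $\ell^{-s}$ pixels for a rotation by $45^\circ$. For a general planar similarity, the exponent is determined by an irrationality exponent over the Gaussian rationals. With noise, a third regime separates this limit from the white noise rate. For planar similarities, every method that discards a fixed open band of discrete Fourier frequencies loses the gain.

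**Key words and phrases:** Image registration, Semi-parametric estimation, Minimax rate, Aliasing, Diophantine approximation, Fourier-Mellin transform.

**AMS subject classifications:** Primary 62C20; secondary 62H35, 11J13.

## 1 Introduction

Two pictures of one object can only be compared after the map between their coordinate systems has been estimated. In microscopy, remote sensing and strain measurement, this map is needed to a small fraction of a pixel. Two effects limit the accuracy. One is noise. The other is that the pictures sample the object at different points, so that comparing them requires interpolating an unknown function.

The effect of noise is well understood. For shifted curves with an unknown common shape, parametric rates and efficiency have been studied by Härdle & Marron [11], Gamboa *et al.* [9] and Vimond [23]. Compact Lie groups are treated in Bigot *et al.* [4]. For translation, rotation and scaling, Bigot, Gamboa & Vimond [3] analyze a procedure based on the Fourier-Mellin transform (see also Reddy & Chatterji [14] and Yamashita *et al.* [24]) and obtain the parametric rate in a white noise model. They deliberately set interpolation aside, and refer to the asymptotic equivalence between regression and white noise (Brown & Low [6]). In dimension $d$, this equivalence holds for a fixed noise level and a fixed class of smoothness greater than $d/2$ (Reiß [15]). It does not describe images with little noise, or large images with a fine texture.

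Less is known about the effect of sampling. Cramér-Rao and related bounds are given by Robinson & Milanfar [17], [18] and Aguerrebere *et al.* [1]. The bias of particular interpolation schemes is studied by Schreier *et al.* [19], and Pluim *et al.* [13] observe that interpolation artefacts are tied to the alignment of the grids. A common remedy against aliasing is to use only low frequencies (Stone *et al.* [20], Vandewalle *et al.* [22]). We know of no result giving the best accuracy that any method can guarantee on sampled images with an unknown template, as a function of the rotation and the scaling.

In this paper we answer this question for point samples of Hölder templates of smoothness $s>1$. Suppose that each image has $n$ pixels, that the noise has standard deviation $\sigma$, and that the features of the template are $\ell$ pixels wide. Put $\epsilon=\sigma/\sqrt n$ and $\tau=\ell^{-s}$. Under the assumptions of Sections 2 and 4, the minimax error in pixels is governed by

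$$
r(Q)=\ell\left(\epsilon+\epsilon^{\frac{2}{d+2}}\,\tau^{\frac{d}{d+2}}+\frac{\tau}{Q}\right). \tag{1.1}
$$

Here $Q$ is the size of the shortest nonzero integer vector $q$ such that $A^Tq$ lies within a constant multiple of $1/\ell$ of an integer vector. This constant differs between the upper and the lower bound. The first term in (1.1) is the white noise rate. The other two are absent from the white noise model, and the last one depends on the arithmetic of $A$. One has $Q=1$ for a translation, while $Q$ is of order $\ell$ for a rotation by $45^\circ$.

We prove three theorems. Theorem 4.1 gives one estimator that attains (1.1) for all $A$. It works like a vernier scale, by using only those pixels of the second image that nearly coincide with a pixel of the first. Theorem 4.2 gives the lower bound, which holds even if $A$ is known. Theorem 4.3 shows that, for incommensurate grids, removing any fixed open band of frequencies makes the problem as hard as for a translation. Thus the usual remedy against aliasing can cost a factor $\ell$.

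The use of unusually close design points to reduce bias is not new. It appears for random designs in Robins *et al.* [16]. The closest work that we know is that of Gao & Han [10] on treatment effects. They show that the interpolation error between two shifted copies of a grid is governed by their offset. For random designs, they discard poorly matched pairs and find an intermediate noise regime. We use both ideas. In registration, however, the relative position of the two designs is the unknown parameter. The close pairs are not observed, and their existence is a Diophantine question. Exact coincidences of rotated lattices are classical in crystallography (Baake [2]), and coprime pixel sizes have recently been used for super-resolution by Fu *et al.* [8].

Section 2 presents the model. Section 3 gives two lemmas on nearly coincident pixels. Section 4 defines the estimator and states the theorems. Section 5 computes the rate in several examples and discusses the limits of the analysis. The proofs are collected in an appendix.

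## 2 A sampled model for affine registration

### 2.1 Model assumptions

Lengths are measured in pixels. Let $d\ge1$, $\mathcal D=[-N/2,N/2)^d$ and $W=\mathcal D\cap\mathbb Z^d$, so that $W$ has $n=N^d$ points. We observe

$$
Y_1(m)=f(m)+\sigma\xi_1(m),\qquad Y_2(m)=f(\phi(m))+\sigma\xi_2(m),\qquad m\in W, \tag{2.1}
$$

where the $\xi_j(m)$ are independent standard Gaussian variables and $\sigma\geq0$. The template $f:\mathbb R^d\to\mathbb R$ and the map $\phi(x)=Ax+b$ are unknown. For planar similarities, (2.1) is the model used in the simulations of [3].

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $|\cdot|_\infty$ for the maximum norm. For an affine map $\Delta$, let
$$\|\Delta\|=\sup_{x\in\mathcal D}|\Delta(x)|.$$
Thus $\|\hat\phi-\phi\|$ is the largest registration error over the image.

Write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. For $1\le\ell\le N$, let $\|f\|_{s,\ell}$ be the Hölder norm of $x\mapsto f(\ell x)$. This is the largest of the sup norms of its derivatives up to order $k$ and of the $\alpha$-Hölder constants of its derivatives of order $k$.

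**A1** The template satisfies $\|f\|_{s,\ell}\le1$, with $s>1$.

**A2** The map $\phi$ belongs to $\mathcal G=\{x\mapsto Ax+b:\ A\in\mathcal H,\ |b|\le N/8\}$. Here $\mathcal H$ is a known compact set of matrices with $|A|,|A^{-1}|\le L$.

The choice $\ell=N$ describes a fixed object observed on finer and finer grids. Smaller values of $\ell$ describe textured images. The set $\mathcal H$ may consist of rotations, of similarities, or of general matrices. No black background is required.

### 2.2 Identifiability and minimax risk

Let $\mathcal D_0$ be the centered cube of side $N/(4L\sqrt d)$. Every map of $\mathcal G$ sends $\mathcal D_0$ into the ball of radius $N/4$. Let $\|g\|_2$ denote the root mean square of a function $g$ over $\mathcal D_0$. Symmetries of the template are excluded by the following condition, in which $\kappa>0$ is fixed.

**A3** For all $\psi\in\mathcal G$,
$$\|f\circ\phi-f\circ\psi\|_2\ \ge\ \kappa\min\{1,\|\phi-\psi\|/\ell\}.$$

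A pair $(f,\phi)$ satisfying **A1**–**A3** is called *admissible*. For $A\in\mathcal H$, define
$$
\mathcal R(A)=\inf_{\hat\phi}\ \sup\ \mathbb E\|\hat\phi-\phi\|,
$$
where the supremum is over admissible pairs with linear part $A$, and the infimum is over all estimators, possibly randomized. Throughout the paper,
$$\epsilon=\sigma N^{-d/2},\qquad \tau=\ell^{-s}.$$
The number $\epsilon$ is the noise level of the corresponding white noise model. The number $\tau$ is the amplitude that **A1** allows for a detail one pixel wide.

## 3 Near coincidences between two pixel grids

### 3.1 Interpolation near a grid point

For $y\in\mathbb R^d$, let $[y]$ be a nearest point of $\mathbb Z^d$, and let $\langle y\rangle=|y-[y]|_\infty$. For an array $Y$, let $IY(y)$ be the value at $y$ of its tensor product Lagrange interpolant on $[y]+\{0,\dots,k\}^d$.

**Lemma 3.1** *Under **A1**, $|If(y)-f(y)|\le C\tau\langle y\rangle$ for all $y$, where $C$ depends only on $d$ and $s$.*

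Keeping only the pixels with $\langle\phi(m)\rangle\le t$ therefore reduces the bias to $\tau t$. If about $nt^d$ pixels remain, the stochastic error becomes $\epsilon t^{-d/2}$. Balancing the two gives the middle term of (1.1). It remains to determine when such pixels exist in every part of the image.

### 3.2 The denominator of a linear map

**Definition 3.1** For $x>1$, the *denominator of $A$ at resolution $x$* is
$$
Q_A(x)=\min\{|q|_\infty:\ q\in\mathbb Z^d\setminus\{0\},\ \langle A^Tq\rangle\le1/x\}.
$$

This function is nondecreasing. Minkowski's theorem, applied to the body $\{(q,p):|q|_\infty\le x,\ |A^Tq-p|_\infty\le1/x\}$ of volume $2^{2d}$, gives
$$1\le Q_A(x)\le x. \tag{3.1}$$
The next lemma is a counting form of the classical transference principle (see Cassels [7]).

**Lemma 3.2** *There are constants $C_1\ge1$ and $c>0$, depending only on $d$, with the following property. Let $h>C_1$ and $0<t\le1$, and suppose that $Q_A(h/C_1)>C_1/t$. Then, for every $b$, every cube of side $h$ contains at least $c(ht)^d$ points $m\in\mathbb Z^d$ with $\langle Am+b\rangle\le t$.*

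## 4 A two-step procedure and its optimality

### 4.1 A criterion based on nearly coincident pixels

We first split the data. Let $\xi_j'$ be new independent standard Gaussian arrays, and put $Y_j^\pm=Y_j\pm\sigma\xi_j'$. Then $Y^+$ and $Y^-$ are independent, and both follow (2.1) with noise level $\sqrt2\sigma$.

**First step.** Let $\gamma>0$ be a small constant. Divide $\mathcal D_0$ into a family $\mathcal V$ of equal cubes $V$, with centers $x_V$ and side $h\in[\gamma\ell,2\gamma\ell]$. Let $\tilde g$ be the function obtained by fitting an affine function to $Y_2^+$ on each cube, by least squares. Define $\tilde f$ from $Y_1^+$ in the same way, using a partition of $\mathcal D$ into equal cubes of side in $[\gamma\ell,2\gamma\ell]$. Put
$$
\tilde\phi\in\arg\min_{\psi\in\mathcal G}\|\tilde g-\tilde f\circ\psi\|_2,\qquad G_V=\ell\,\nabla\tilde g(x_V).
$$

**Second step.** Let
$$
t_0=(\epsilon/\tau)^{\frac2{d+2}}+\ell^{-1},\qquad v=\epsilon+\tau t_0 .
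$$
For a candidate $\psi\in\mathcal G$ with linear part $A_\psi$, define
$$
t(\psi)=\min\Big\{1,\ t_0+\frac{2C_1}{Q_{A_\psi}(h/C_1)}\Big\},\qquad
E_V(\psi)=\{m\in V\cap\mathbb Z^d:\langle\psi(m)\rangle\le t(\psi)\}.
$$
If $t(\psi)=1$, then $E_V(\psi)$ contains all the pixels of $V$. Otherwise Lemma 3.2 applies. In both cases, for large $\ell$,
$$|E_V(\psi)|\ge c\,(h\,t(\psi))^d>0. \tag{4.1}$$
We average the residuals over these pixels:
$$
\rho_V(\psi)=\frac1{|E_V(\psi)|}\sum_{m\in E_V(\psi)}\big(Y_2^-(m)-IY_1^-(\psi(m))\big).
$$
As in the normal equations of Lucas & Kanade [12], we then correlate them with the image gradient. For an affine map $\Xi$, put
$$
S_\psi(\Xi)=\frac1{|\mathcal V|}\sum_{V\in\mathcal V}\big(G_V\cdot\Xi(x_V)\big)\,\rho_V(\psi),
$$
and define the criterion
$$
M(\psi)=\sup_{\|\Xi\|\le1}|S_\psi(\Xi)|+\tau\,t(\psi). \tag{4.2}
$$
Each candidate is thus tested on its own near coincidences, and pays a penalty if these are poor.

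Fix a maximal $\ell v$-separated subset $\mathcal N$ of $(\mathcal G,\|\cdot\|)$. The estimator $\hat\phi$ minimizes $M$ over $\{\psi\in\mathcal N:\|\psi-\tilde\phi\|\le2\gamma\ell\}$.

**Theorem 4.1** *There are positive constants $\gamma,c_0,c_1,\ell_0,C$, depending only on $(d,s,L,\kappa)$, such that the following holds. If $\ell_0\le\ell\le N$ and $0\le\sigma\le c_0\ell^{d/2}$, then every admissible pair $(f,\phi)$ with linear part $A$ satisfies*
$$\mathbb E\|\hat\phi-\phi\|\le C\,r\big(Q_A(c_1\ell)\big).$$

The condition on $\sigma$ means that a feature of $\ell^d$ pixels is visible after averaging. It holds for any fixed $\sigma$ once $\ell$ is large.

### 4.2 A lower bound for all estimators

**Theorem 4.2** *There are positive constants $\kappa_0,\ell_0,c_2$, depending only on $(d,s,L)$, such that the following holds. Let $\kappa\le\kappa_0$, $\ell_0\le\ell\le N$, $0\le\sigma\le\ell^{d/2}$ and $A\in\mathcal H$. There is an admissible pair $(f,\phi)$, with linear part $A$ and $b\in[0,1]^d$, such that every $\phi'\in\mathcal G$ with*
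$$\|\phi'-\phi\|\le c_2\,r\big(Q_A(\ell)\big)$$
*belongs to an admissible pair $(f',\phi')$ whose law is within $1/2$ of that of $(f,\phi)$ in total variation. In particular,*
$$\mathcal R(A)\ge\tfrac14\,c_2\,r\big(Q_A(\ell)\big).$$

The direction of $\phi'-\phi$ is arbitrary, so the obstruction concerns the angle and the scale as well as the shift. Under the conditions of both theorems,
$$
c\,r\big(Q_A(\ell)\big)\ \le\ \mathcal R(A)\ \le\ C\,r\big(Q_A(c_1\ell)\big). \tag{4.3}
$$
The two sides have the same order unless $Q_A$ increases by a large factor between $c_1\ell$ and $\ell$. Whatever $A$ may be, (4.3) shows that the white noise rate $\ell\epsilon$ is attainable exactly when $\tau=O(\epsilon)$.

### 4.3 The cost of a frequency cut-off

Let $\hat Y_1(j)=\sum_{m\in W}Y_1(m)e^{-2\pi i j\cdot m/N}$, $j\in\mathbb Z^d$, be the discrete Fourier transform of the first image.

**Theorem 4.3** *Let $\kappa\le\kappa_0$, and let $A\in\mathcal H$ satisfy $A\mathbb Z^d\cap\mathbb Z^d=\{0\}$. Let $\Sigma=-\Sigma$ be a nonempty open subset of $\mathbb R^d/\mathbb Z^d$. There are $c,\ell_1>0$, depending only on $(d,s,L,A,\Sigma)$, such that the following holds for $\ell_1\le\ell\le N$ and all $\sigma\ge0$. Every estimator that depends on the data only through $Y_2$ and $\{\hat Y_1(j):j/N\notin\Sigma\}$ has maximal risk at least $c\,\ell\tau$ over the admissible pairs with linear part $A$.*

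This applies to any version of phase correlation or of the Fourier-Mellin method that begins by truncating the discrete Fourier transform at a fixed fraction, less than one, of the Nyquist frequency.

## 5 Examples and Perspectives

### 5.1 Rotations and scalings

In dimension two, we identify $\mathbb Z^2$ with $\mathbb Z[i]$, and the linear part of a similarity with multiplication by $z=ae^{i\theta}$. For $z\notin\mathbb Q(i)$, let $\mu(z)\in[2,\infty]$ be the supremum of those $\mu$ for which $|z-p/q|<|q|^{-\mu}$ has infinitely many solutions $p,q\in\mathbb Z[i]$.

**Proposition 5.1**

1. *If $A^Tq\in\mathbb Z^d$ for some nonzero $q\in\mathbb Z^d$, then $Q_A$ is bounded.*
2. *If $z$ has degree two over $\mathbb Q(i)$, then $Q_z(x)\ge c(z)\,x$.*
3. *If $z\notin\mathbb Q(i)$, then $\liminf_{x\to\infty}\log Q_z(x)/\log x=1/(\mu(z)-1)$.*
4. *For a planar rotation of angle $0<\theta\le1$, one has $Q_A(x)=1$ if $\theta\le1/x$, and $Q_A(x)\ge1/(3\theta)$ if $\theta>2/x$.*
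5. *For $d=2,3$ and almost every rotation $A$, one has $Q_A(x)=x^{1-o(1)}$.*

We now combine this proposition with (4.3).

**Planar images with $\ell=N$.** The risk in pixels has the following order, with constants that may depend on $A$.

| Linear part | Order of $\mathcal R(A)$ |
|---|---|
| identity, right angle, rotation $(3+4i)/5$, rational zoom | $\sigma+N^{1-s}$ |
| rotation by $30^\circ$, $45^\circ$ or $60^\circ$, zoom by $\sqrt2$ | $\sigma+\sqrt{\sigma N^{1-s}}+N^{-s}$ |

By (3.1), no linear part has a better rate than the second row.

**The exponent without noise.** For $\sigma=0$ and $z\notin\mathbb Q(i)$,
$$
\limsup_{\ell\to\infty}\frac{\log\mathcal R(z)}{\log\ell}=1-s-\frac1{\mu(z)-1}.
$$
By the Borel-Cantelli lemma, $\mu(z)=2$ for almost every $z$. Roth's theorem over $\mathbb Q(i)$ states that $\mu(z)=2$ for every algebraic $z\notin\mathbb Q(i)$ (see [5, Chapter 6]). Hence the best exponent $-s$ is attained by every rotation through a whole number of degrees that is not a multiple of $90$. For every $z\notin\mathbb Q(i)$, Theorem 4.3 applies and shows that a frequency cut-off leaves an error of order at least $\ell^{1-s}$.

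**Small angles.** Let $\sigma=0$. The risk is of order $\ell^{1-s}$ for $\theta\le1/\ell$, and of order $\ell^{-s}$ for $\theta=3/(c_1\ell)$. The passage from the worst rate to the best one thus takes place at angles of order $1/\ell$.

**Volumes with fixed noise.** Let $d=3$, $\ell=N$, $\sigma=1$ and $1<s<3/2$. The white noise rate for the relative error $\mathcal R(A)/N$ is $N^{-3/2}$. The true order is $N^{-s}$ for every rotation about a coordinate axis, and $N^{-3(s+1)/5}$ for almost every rotation.

### 5.2 A set of images

Suppose that planar images $f\circ\phi_1,\dots,f\circ\phi_J$ differ only by translations. For a pair of translated images taken alone, Theorem 4.2 gives the limit $\ell\tau$.

Suppose now that $f$ is also observed, that the common linear part of the $\phi_j$ is a rotation by $45^\circ$, and that each $(f,\phi_j)$ is admissible. Then $\hat\phi_j^{-1}\hat\phi_{j'}$ estimates the translation $\phi_j^{-1}\phi_{j'}$ with error at most $C(\|\hat\phi_j-\phi_j\|+\|\hat\phi_{j'}-\phi_{j'}\|)$. Its expected error is $O(r(\ell))$ by Theorem 4.1. At low noise, one additional rotated picture therefore improves the guarantee for all the translations by a factor of order $\ell$.

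### 5.3 Perspectives

Our results concern point samples. Theorem 4.1 also applies to rigid motions observed through a radial point spread function, provided the blurred template is admissible, because such a blur commutes with rigid motions. Square pixel apertures do not commute with rotations, and we make no claim about them.

The estimator uses $(s,\ell,\sigma,L,\kappa)$. We have not studied adaptation to these parameters, or a fast minimization of (4.2).

Finally, we do not determine the rate for $s\le1$, where a different obstruction appears. Let $\|f_0\|_{1,\ell}$ be small, let $j\in\mathbb Z+\frac12$ be of order $\ell^{1-s}$, and put
$$f(x)=f_0(x)+\sin^2(\pi x_1)\big(f_0(x+je_1)-f_0(x)\big).$$
Then $\|f\|_{s,\ell}\le1$, and $f$ agrees on $\mathbb Z^d$ with $f(\cdot-je_1)$. The maps $\phi$ and $\phi+je_1$ can thus produce identical images, whatever the linear part.

## Appendix

The letters $c,C$ denote positive constants that may vary from one occurrence to the next. They depend only on the parameters allowed in the statement being proved.

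### Proof of Lemma 3.1

Let $R$ be the difference between $f$ and its Taylor polynomial of degree $k$ at $[y]$. By **A1**, $|R(x)|\le C\tau|x-[y]|^s$. Since $I$ reproduces the Taylor polynomial, $If(y)-f(y)=IR(y)-R(y)$.

The node $[y]$ contributes nothing to $IR(y)$. At every other node, $R$ is $O(\tau)$, and the Lagrange basis polynomial vanishes at $[y]$, so that it is $O(\langle y\rangle)$ at $y$. Finally, $|R(y)|\le C\tau\langle y\rangle^s\le C\tau\langle y\rangle$. $\square$

### Proof of Lemma 3.2

Let $w_0\ne0$ be a real Schwartz function on $\mathbb R^{2d}$ with compactly supported Fourier transform. For $T$ large, the function $w(x)=(1/16-|x|^2)\,w_0(Tx)^2$ has a positive integral. It is bounded, and nonpositive outside the ball of radius $1/4$. Its Fourier transform, with kernel $e^{-2\pi ix\cdot\omega}$, is supported in a cube $[-C_1,C_1]^{2d}$. This defines $C_1$.

The lattice $\Lambda=\{(m/h,(Am-m')/t):m,m'\in\mathbb Z^d\}$ has covolume $(ht)^{-d}$. Its dual is
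$$\{(h(p-A^Tq),\,tq):p,q\in\mathbb Z^d\}.$$
No nonzero dual vector lies in $[-C_1,C_1]^{2d}$. For $q=0$, this follows from $h>C_1$. For $0<|q|_\infty\le C_1/t$, the assumption on $Q_A$ gives $\langle A^Tq\rangle>C_1/h$.

Poisson summation now yields $\sum_{y\in\Lambda}w(y-y_0)=(ht)^d\int w$ for every $y_0$. Every ball of radius $1/4$ therefore contains at least $c(ht)^d$ points of $\Lambda$. Take $y_0=(x_0/h,-b/t)$, where $x_0$ is the center of the cube. Each of these points gives a pair with $|m-x_0|\le h/4$ and $|Am+b-m'|\le t/4$. In such a pair, $m$ determines $m'$. $\square$

### Proof of Theorem 4.1

Put $g=f\circ\phi$, $\nu=\min\{s-1,1\}$ and $\delta(\psi)=\|\psi-\phi\|/\ell$. We choose $\gamma$ small, and then $c_0$ small and $\ell_0$ large. The constants multiplying powers of $\gamma$ below do not depend on $\gamma$. Since $\epsilon\le c_0$ and $\tau\le\ell_0^{-s}$, we may assume $v\le\gamma$. The set over which $M$ is minimized is then nonempty.

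**The first step.** On each cube of the partitions, $f$ or $g$ differs from its tangent affine function by $O(\gamma^{1+\nu})$. For an affine function $p$ on such a cube, $\sup|p|+h|\nabla p|$ is at most a constant times the root mean square of $p$ over the pixels. Least squares is an orthogonal projection, so
$$
\sup_V|\tilde g-g|+h|\nabla\tilde g(x_V)-\nabla g(x_V)|\le C\gamma^{1+\nu}+C\sigma h^{-d/2}|Z_V|,
$$
where the $Z_V$ are independent standard Gaussian vectors in $\mathbb R^{d+1}$. The same bound holds for $\tilde f$.

Let $X$ be the sum of the $|Z_V|^2$ over both partitions. It is a chi-square variable with at most $Cnh^{-d}$ degrees of freedom. Let $\Omega=\{\epsilon^2X\le\gamma^4\}$. For $c_0$ small, $\epsilon^2\mathbb EX\le\gamma^4/4$, and the Chernoff bound gives
$$\mathbb P(\Omega^c)\le\exp\big(-\gamma^4/(8\epsilon^2)\big).$$
The loss never exceeds $CN$, and $N/\ell\le(c_0/\epsilon)^{2/d}$. The contribution of $\Omega^c$ to the risk is therefore at most $C\ell\epsilon$. If $\sigma=0$, then $\Omega^c$ is empty.

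On $\Omega$, we have $\|\tilde g-g\|_2\le C\gamma^{1+\nu}$. A change of variables gives $\|(\tilde f-f)\circ\psi\|_2\le C\gamma^{1+\nu}$ for all $\psi\in\mathcal G$. The definition of $\tilde\phi$ then implies $\|g-f\circ\tilde\phi\|_2\le C\gamma^{1+\nu}$. Using **A3**, we obtain for $\gamma$ small
$$
\delta(\tilde\phi)\le\gamma,\qquad \frac1{|\mathcal V|}\sum_V|G_V-\ell\nabla g(x_V)|^2\le C\gamma^{2\nu}. \tag{A.1}
$$
From now on we condition on $Y^+$ and assume that $\Omega$ holds. Every candidate of the second step satisfies $\delta(\psi)\le3\gamma$.

**The mean of the criterion.** Fix a candidate $\psi$, and write $\delta=\delta(\psi)$ and $t=t(\psi)$. Let $\Delta=A^{-1}(\phi-\psi)$. Then $f(\psi(x))=g(x-\Delta(x))$ and $\|\Delta\|\le L\ell\delta$.

Put $D_V=\nabla g(x_V)\cdot\Delta(x_V)$. Within distance $C\gamma\ell$ of $x_V$, the gradient of $g$ varies by $O(\gamma^\nu/\ell)$. On $V$, the map $\Delta$ varies by $O(\gamma\|\Delta\|)$. Hence
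$$
f(\phi(x))-f(\psi(x))=D_V+O(\gamma^\nu\delta),\qquad x\in V. \tag{A.2}
$$
By (A.2) and **A3**, the root mean square of the $D_V$ is at least $\kappa\delta/2$ when $\gamma$ is small. By (A.2) and Lemma 3.1,
$$\mathbb E\rho_V(\psi)=D_V+O(\gamma^\nu\delta+\tau t),\qquad |D_V|\le C\|\Delta\|/\ell\le C\delta.$$
If $\Delta\neq0$, then (A.1) and the Cauchy-Schwarz inequality give
$$
\mathbb ES_\psi\Big(\frac{\Delta}{\|\Delta\|}\Big)
=\frac{\ell}{\|\Delta\|}\,\frac1{|\mathcal V|}\sum_VD_V^2+O(\gamma^\nu\delta+\tau t)
\ \ge\ \frac{\kappa^2\delta}{4L}-C\gamma^\nu\delta-C\tau t .
$$
They also give $|\mathbb ES_\psi(\Xi)|\le C(\delta+\tau t)$ whenever $\|\Xi\|\le1$. With $c_3=\kappa^2/(8L)$ and $\gamma$ small, we conclude that
$$
c_3\delta-C\tau t\ \le\ \sup_{\|\Xi\|\le1}|\mathbb ES_\psi(\Xi)|\ \le\ C(\delta+\tau t). \tag{A.3}
$$

**The fluctuations of the criterion.** Let $\|\Xi\|\le1$. In $S_\psi(\Xi)$, the residual at $m\in E_V(\psi)$ has a weight of modulus at most $|G_V|/(|\mathcal V||E_V(\psi)|)$. By (4.1) and (A.1), the squared weights sum to at most $C/(nt^d)$.

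Since $|A_\psi^{-1}|\le L$, each pixel of either image enters a bounded number of residuals, with bounded coefficients. Thus $S_\psi(\Xi)$ is Gaussian with standard deviation at most $C\epsilon t^{-d/2}$. This is at most $Cv$, because $t\ge\min\{1,t_0\}$ and $\epsilon t_0^{-d/2}\le\tau t_0$.

Let $Z(\psi)=\sup_{\|\Xi\|\le1}|S_\psi(\Xi)-\mathbb ES_\psi(\Xi)|$. In the basis formed by the maps $x\mapsto e_i$ and $x\mapsto e_ix_j/N$, the unit ball has bounded coordinates. Therefore
$$\mathbb P(Z(\psi)>y)\le Ce^{-cy^2/v^2}.$$
At most $(2j+3)^{d(d+1)}$ points of $\mathcal N$ satisfy $\delta(\psi)\le(j+1)v$. Summing over the shells $jv\le\delta(\psi)<(j+1)v$ gives
$$
\mathbb E\max_\psi\Big(Z(\psi)-\frac{c_3}2\delta(\psi)\Big)_+\le Cv\sum_{j\ge0}(2j+3)^{d(d+1)}e^{-cj^2}\le Cv, \tag{A.4}
$$
where the maximum is over the candidates.

**The penalty near the true map.** Choose $\psi_0\in\mathcal N$ with $\delta(\psi_0)\le v$. By (A.1), it is a candidate. Put $c_1=\gamma/(2C_1)$. We claim that
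$$
t(\psi_0)\le C\big(t_0+1/Q_A(c_1\ell)\big). \tag{A.5}
$$
This is clear if $t_0\ge1$. Otherwise $\epsilon\le\tau t_0$, so that $v\le2\tau t_0$. Let $q$ attain the minimum defining $Q_{A_{\psi_0}}(h/C_1)$. If $|q|_\infty\ge1/t_0$, then (A.5) holds. If not, then
$$
|(A-A_{\psi_0})^Tq|_\infty\le C\,\frac{\ell v}{Nt_0}\le C\ell^{-s}\le\frac{C_1}h
$$
for $\ell_0$ large, since $s>1$. Thus $\langle A^Tq\rangle\le2C_1/h\le1/(c_1\ell)$, and $|q|_\infty\ge Q_A(c_1\ell)$. This proves (A.5).

**Conclusion.** By (A.3) and the definition of $\hat\phi$,
$$
c_3\delta(\hat\phi)\le Z(\hat\phi)+CM(\hat\phi)\le Z(\hat\phi)+CM(\psi_0)\le Z(\hat\phi)+C\big(v+\tau t(\psi_0)+Z(\psi_0)\big).
$$
Subtract $c_3\delta(\hat\phi)/2$ and take expectations. By (A.4) and (A.5),
$$\mathbb E\,\delta(\hat\phi)\le C\big(v+\tau/Q_A(c_1\ell)\big).$$
Finally, $v=\epsilon+\epsilon^{2/(d+2)}\tau^{d/(d+2)}+\tau/\ell$, and $\tau/\ell\le\tau/Q_A(c_1\ell)$ by (3.1). $\square$

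### Proof of Theorem 4.2

We use the two-point method (see Tsybakov [21]) and two constructions. The first gives an identifiable template that vanishes on a prescribed part of the image. The second changes the first image without changing the second.

**Lemma A.1** *There are constants $0<\lambda\le1/(16\sqrt d)$ and $\kappa_1>0$, depending only on $(d,s,L)$, and a finite nonempty set $P_0\subset\mathcal D_0$, with the following property. For every $P\subset P_0$ with $|P|\ge|P_0|/2$, there is a function $g$, supported in $\mathcal D_0$ and within distance $\lambda\ell$ of $P$, such that $\|g\|_{s,\ell}\le1$ and*
$$\|g-g\circ\chi\|_2\ge\kappa_1\min\{1,\|\chi-\mathrm{id}\|/\ell\}$$
*for all $\chi=\psi_1^{-1}\psi_2$ with $\psi_1,\psi_2\in\mathcal G$.*

*Proof.* Take $\lambda\ell$ as the unit of length. The side of $\mathcal D$ becomes $T=N/(\lambda\ell)\ge1/\lambda$. Until the last paragraph, constants do not depend on $\lambda$. The linear parts of $\chi$ and $\chi^{-1}$ have norm at most $L^2$. Put $R=1+2L^2$.

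Let $B\ge0$ be a smooth function supported in the unit ball. We take it to be a sum of $d+1$ disjoint radially decreasing bumps, with distinct heights and affinely independent centers. An affine map preserving $B$ fixes these centers, so it is the identity. For every affine $\chi$ with the above bounds on its linear part,
$$
\int_{|x|\le R}|B-B\circ\chi|^2\ge c\min\Big\{1,\ \sup_{|x|\le1}|\chi(x)-x|\Big\}^2. \tag{A.6}
$$
Indeed, this is clear if the unit ball and its preimage under $\chi$ are disjoint. Otherwise both supports lie in $\{|x|\le R\}$, and $\chi$ ranges over a compact set on which the integral vanishes only at the identity. Near the identity, its leading term is $\int(\nabla B\cdot\Delta)^2$ with $\Delta=\chi-\mathrm{id}$. This form is positive definite, since $\nabla B\cdot\Delta\equiv0$ would make the flow of $\Delta$ a group of affine symmetries of $B$.

Let $P_0$ consist of the points $p\in10L^2R\,\mathbb Z^d$ for which the ball $U_p$ of center $p$ and radius $R$ lies in $\mathcal D_0$. For $\lambda$ small, $|P_0|\ge cT^d$. Given $P$, put
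$$g=\sum_{p\in P}\zeta_pB(\cdot-p),$$
where the $\zeta_p$ are independent uniform signs.

Fix $\chi\ne\mathrm{id}$, and let $\beta=\|\chi-\mathrm{id}\|$. Since $\chi-\mathrm{id}$ is affine, the subset of $\mathcal D$ where $|\chi(x)-x|<\eta\beta$ has volume at most $C\eta T^d$. Take for $\eta$ a small constant. Then there is a set $P'\subset P$, with $|P'|\ge|P|/2$, such that $\sup_{|x-p|\le1}|\chi(x)-x|\ge\eta\beta$ for all $p\in P'$.

By the spacing of $P_0$, the set $\chi(U_p)$ meets at most one unit ball centered in $P$. Call its center $p'$ when it exists. For the same reason, $p\mapsto p'$ is injective. Call $p\in P'$ *good* if $p'$ does not exist, if $p'=p$, or if $\zeta_{p'}\ne\zeta_p$. For a good point,
$$\int_{U_p}|g-g\circ\chi|^2\ge c\min\{1,\beta\}^2.$$
This follows from (A.6) in the first two cases, and from $B\ge0$ in the third.

If $\beta\le1$, every point of $P'$ falls under one of the first two cases. Summing over $P'$ gives $\|g-g\circ\chi\|_2\ge c\beta$, whatever the signs.

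Let $\beta\ge1$. If at least half of $P'$ falls under the first two cases, then $\|g-g\circ\chi\|_2\geq c$. Otherwise, by injectivity, we can select at least $|P'|/6$ disjoint pairs $\{p,p'\}$ with $p\in P'$ and $p'\ne p$. These points $p$ are good independently, each with probability $1/2$. By Hoeffding's inequality, $\|g-g\circ\chi\|_2\ge c$ except with probability $e^{-cT^d}$.

The functions $g$ are uniformly Lipschitz. It is therefore enough to obtain this bound on a net, of small constant mesh, in the set of maps $\chi$ with $\beta\ge1$. Since $\|\chi\|\le CT$, such a net has at most $(CT)^{d(d+1)}$ points. For $\lambda$ small, the union bound shows that some choice of signs works for all $\chi$.

Fix such a $\lambda$, return to pixel units, and multiply $g$ by a constant so that $\|g\|_{s,\ell}\le1$. $\square$

**Lemma A.2** *Let $\phi'\in\mathcal G$, $\Gamma=\phi'(\mathbb Z^d)$ and $0<t\le1$. Let $(w_x)_{x\in W}$ be real numbers with $w_x=0$ whenever $\mathrm{dist}(x,\Gamma)<t$. There is a function $u$ that vanishes on $\Gamma$, equals $w_x$ at each $x\in W$, and satisfies $\|u\|_{s,\ell}\le C\max_x|w_x|/(\tau t)$.*

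*Proof.* Let $B_0$ be a smooth function supported in the ball of radius $1/(3L)$, with $B_0(0)=1$. When $w_x\ne0$, let $y_x$ be a point of $\Gamma$ nearest to $x$. Put
$$
u(y)=\sum_{x:\,w_x\ne0}w_x\,B_0(y-x)\,\frac{(y-y_x)\cdot(x-y_x)}{|x-y_x|^2}.
$$
The terms have disjoint supports. The set $\Gamma$ is $1/L$-separated, so the support of the term indexed by $x$ contains no point of $\Gamma$ other than possibly $y_x$. Hence $u$ has the required values. All derivatives of $u$ up to order $k+1$ are bounded by $C\max|w_x|/t$. Rescaling by $\ell$ multiplies the Hölder norm by at most $\ell^s=1/\tau$. $\square$

**Choice of $(f,\phi)$.** Let $q$ attain $Q=Q_A(\ell)$, and write $A^Tq=q'+\omega$ with $q'\in\mathbb Z^d$ and $|\omega|_\infty\le1/\ell$. We distinguish three cases, according to which term of $r(Q)$ is the largest.

- In case 1, the first term is the largest.
- In case 2, the second term is the largest, and we put $t=(\epsilon/\tau)^{2/(d+2)}\in(0,1]$.
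- In case 3, the third term is the largest, and we put $t=1/(20dQ)$.

In cases 2 and 3, $r(Q)\le C\ell\tau t$.

For $b\in[0,1]^d$, put $\vartheta(x)=\omega\cdot x+q\cdot b$. Then
$$q\cdot(Am+b)\equiv\vartheta(m)\pmod 1,\qquad m\in\mathbb Z^d. \tag{A.7}$$
Let $P=\{p\in P_0:\mathrm{dist}(\vartheta(p),\mathbb Z)\ge1/4\}$.

Take $b$ uniform on $[0,1]^d$, so that $q\cdot b$ is uniform modulo one. For each $p$, one of $\vartheta(p)$ and $\vartheta(p)+1/2$ is at distance at least $1/4$ from $\mathbb Z$. Hence $|P|\ge|P_0|/2$ with probability at least $1/2$. In case 2, Markov's inequality shows that, with probability at least $3/4$,
$$\#\{m\in W:\langle Am+b\rangle\le2t\}\le4n(4t)^d. \tag{A.8}$$
Fix $b$ with these properties, and let $\phi(x)=Ax+b$.

Take $g$ from Lemma A.1, and multiply it by a small constant so that $\|g\circ\psi^{-1}\|_{s,\ell}\le1/2$ for all $\psi\in\mathcal G$. Note that $\|\psi_1^{-1}\psi_2-\mathrm{id}\|\ge\|\psi_1-\psi_2\|/L$. Every pair $(g\circ\psi^{-1},\psi)$ with $\psi\in\mathcal G$ therefore satisfies **A3** with a positive constant, which we call $2\kappa_0$. Since $s>1$, any function $u$ satisfies
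$$\|u\circ\psi_1-u\circ\psi_2\|_2\le C\|u\|_{s,\ell}\min\{1,\|\psi_1-\psi_2\|/\ell\}.$$
Consequently, there is $c_4>0$ such that, for $\kappa\le\kappa_0$,
$$
(g\circ\psi^{-1}+u,\ \psi)\ \text{ is admissible whenever }\psi\in\mathcal G\text{ and }\|u\|_{s,\ell}\le c_4. \tag{A.9}
$$
We take $f=g\circ\phi^{-1}$.

**Choice of $f'$.** Let $\phi'$ be as in the theorem. Put $\delta=\|\phi'-\phi\|/\ell$, $f_1=g\circ\phi'^{-1}$ and $D=f-f_1$. If $D(x)\ne0$, then $x=\phi(y)$ or $x=\phi'(y)$ for some $y\in\operatorname{supp}g$. In either case $|\phi^{-1}(x)-\phi'^{-1}(x)|\le L\ell\delta$. Hence
$$\sup|D|\le C\delta. \tag{A.10}$$

In case 1, take $f'=f_1$. The second image has the same mean under both pairs. The means of the first image are at squared distance at most $Cn\delta^2\le Cc_2^2\sigma^2$.

In cases 2 and 3, we have $\delta\le Cc_2\tau t$. Since $\ell\tau\le1$, this gives $\|\phi'-\phi\|\le t$ for $c_2$ small. Apply Lemma A.2 with $w_x=D(x)$ when $\mathrm{dist}(x,\Gamma)\ge t$, and $w_x=0$ otherwise. Put $f'=f_1+u$. By (A.10), $\|u\|_{s,\ell}\le Cc_2$, so $(f',\phi')$ is admissible by (A.9) when $c_2$ is small.

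The second image again has the same mean under both pairs. The means of the first image differ by at most $C\delta$ at each pixel, and only on the set
$$F=\{x\in W:\ D(x)\ne0,\ \mathrm{dist}(x,\Gamma)<t\}.$$
Let $x\in F$, and choose $m\in\mathbb Z^d$ with $|x-\phi'(m)|<t$. With $y$ as above, $|\phi'(y)-\phi'(m)|\le2t$. For $\ell_0$ large, it follows that
$$
\mathrm{dist}(m,\operatorname{supp}g)\le2L,\qquad m\in W,\qquad\langle\phi(m)\rangle\le2t. \tag{A.11}
$$

In case 2, each $m$ arises from a bounded number of points $x$, so (A.8) gives $|F|\le Cnt^d$. The squared distance between the means is at most
$$Cnt^d\delta^2\le Cc_2^2\,n\tau^2t^{d+2}=Cc_2^2\sigma^2.$$

In case 3, the set $F$ is empty. Indeed, (A.11) and the definition of $P$ would give, for $\ell_0$ large,
$$\mathrm{dist}(\vartheta(m),\mathbb Z)\ge\frac14-\frac{\sqrt d\,(\lambda\ell+2L)}\ell\ge\frac18,$$
whereas (A.7) and (A.11) would give $\mathrm{dist}(\vartheta(m),\mathbb Z)\le2dQt=1/10$. The two laws are therefore equal. This case includes $\sigma=0$.

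**Conclusion.** Two Gaussian vectors with covariance $\sigma^2\mathrm{Id}$ and means at distance $a$ are within $a/(2\sigma)$ in total variation. The first assertion follows for $c_2$ small.

For the second, let $\phi'-\phi$ be a constant vector of length $c_2r(Q)$. Since $r(Q)\le3\ell$, we have $\phi'\in\mathcal G$. By the triangle inequality, the risks of any estimator at the two pairs sum to at least $\|\phi'-\phi\|/2$. $\square$

### Proof of Theorem 4.3

Take $\phi(x)=Ax$, and construct $g$ as above with $P=P_0$. Let $\phi'=\phi+\ell\delta e_1$, with $\delta$ to be chosen. Keep the notation $f,f_1,D,\Gamma$, so that (A.9) and (A.10) hold. We identify $W$ with $(\mathbb Z/N\mathbb Z)^d$, and use the periodic maximum distance on it. The aim is to move the difference between the two first images into the band $\Sigma$.

**A kernel with spectrum in $\Sigma$.** Choose $\eta\le1/2$ and a closed cube of half-side $2^d\eta$ in $\Sigma$. Take a smooth function of integral one, supported in the concentric cube of half-side $\eta$. Its inverse Fourier transform is a summable sequence on $\mathbb Z^d$, equal to one at the origin. For $N$ large, periodizing and normalizing this sequence gives an array $K$ on $W$ with the following properties:

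- $K(0)=1$, and the spectrum of $K$ lies in the smaller cube;
- $\sum_y|K(y)|\le C$;
- the sum of $|K(y)|$ over the points at distance greater than $R$ from $0$ tends to zero as $R\to\infty$, uniformly in $N$.

**Separation of the near coincidences.** Let $R$ be a large constant. Since $A\mathbb Z^d\cap\mathbb Z^d=\{0\}$, there is $t=t(A,R)\in(0,1]$ such that no nonzero $j\in\mathbb Z^d$ with $|j|_\infty\le2R$ lies within $2t$ of $A\mathbb Z^d$. Distinct points of
$$E=\{x\in W:\mathrm{dist}(x,\Gamma)<t\}$$
are then more than $2R$ apart in $\mathbb Z^d$, for the maximum norm. A periodic ball of radius $R$ splits into at most $2^d$ boxes of $W$. Thus each $x\in E$ has at most $2^d-1$ other points of $E$ within periodic distance $R$. Call them its neighbours.

**Interpolation on $E$.** Let $x'$ be a neighbour of $x$. For $N$ large, there is $\omega\in N^{-1}\mathbb Z^d$ with $|\omega|_\infty\le\eta$ and $\mathrm{dist}(\omega\cdot(x-x'),\mathbb Z)\ge\eta/2$. To find it, choose a coordinate $i$ in which $x$ and $x'$ differ, and take the first positive multiple of $e_i/N$ that satisfies the last inequality.

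Multiply $K(y-x)$ by the factor
$$\frac{1-e^{2\pi i\omega\cdot(y-x')}}{1-e^{2\pi i\omega\cdot(x-x')}}$$
for each neighbour $x'$, and let $K_x(y)$ be the real part of the product. Then $K_x$ has its spectrum in $\Sigma$, equals $1$ at $x$, and vanishes at the neighbours of $x$. Moreover, $|K_x(y)|\le C|K(y-x)|$, with $C$ independent of $R$.

For $R$ large, the matrix $(K_x(y))_{y,x\in E}$ is therefore within $1/2$ of the identity in the maximum row sum norm. Inverting it, we find a combination $H=\sum_{x\in E}\alpha_xK_x$ with $H=-D$ on $E$ and $\max|\alpha_x|\le2\sup|D|$. By (A.10), $\sup_W|H|\le C\delta$.

**Conclusion.** Apply Lemma A.2 to $w=D+H$, which vanishes on $E$, and put $f'=f_1+u$. For $\delta=c\tau t$ with $c$ small, the pair $(f',\phi')$ is admissible by (A.9).

The second images have the same law under $(f,\phi)$ and $(f',\phi')$. The means of the first images differ by $H$, whose discrete Fourier transform vanishes outside $\Sigma$. The data available to the estimator thus have the same law under both pairs. Its risk is at least $\ell\delta/2$ at one of them. $\square$

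### Proof of Proposition 5.1

Part 1 follows from the definition. In parts 2 and 3, $A^T$ is multiplication by $\bar z$. Since $\mathbb Z[i]$ is invariant under conjugation, we may work with $|qz-p|$. The modulus and the maximum norm differ by a factor of at most $\sqrt2$.

For part 2, let $a(X-z)(X-z')$ be an irreducible quadratic polynomial with coefficients in $\mathbb Z[i]$. For $q\ne0$, the number $a(p-qz)(p-qz')$ is a nonzero Gaussian integer. If $|p-qz|\le2$, then $|p-qz'|\le C|q|$. Hence $|p-qz|\ge c/|q|$, which gives $Q_z(x)\ge cx$.

For part 3, first let $\mu'>\mu(z)$. Then $|qz-p|\ge c|q|^{1-\mu'}$ for all $q\ne0$, so $Q_z(x)\ge cx^{1/(\mu'-1)}$. Next let $1<\mu'<\mu(z)$. There are arbitrarily large $q$ with $|qz-p|\le|q|^{1-\mu'}$ for some $p$. At $x=|q|^{\mu'-1}$, they give $Q_z(x)\le x^{1/(\mu'-1)}$.

For part 4, note that $|A^Tq-q|=2|q|\sin(\theta/2)$. Taking $q=e_1$ gives the first claim. If $0<|q|_\infty\le1/(3\theta)$, this length is less than $1/2$. Then $\langle A^Tq\rangle=|A^Tq-q|_\infty\ge\theta/2$, which gives the second claim.

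For part 5, fix $0<\eta<1$, and let $x$ be large. If $0<|q|_\infty\le x^{1-\eta}$ and $|A^Tq-p|_\infty\le1/x$, then the integers $|p|^2$ and $|q|^2$ differ by less than one, so they are equal. By the divisor bound for sums of two squares, each $q$ admits $O(|q|^{d-2+\eta/2})$ such vectors $p$. For each pair $(q,p)$, the rotations concerned have Haar measure $O((x|q|)^{1-d})$.

Summing over $q$, the set of rotations with $Q_A(x)\le x^{1-\eta}$ has measure $O(x^{-\eta/2})$. The claim follows from the Borel-Cantelli lemma along $x=2^j$, the monotonicity of $Q_A$, and (3.1). $\square$
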